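# Consumer-Side Defenses Against Stealthy Attacks on the Smart Grid: Tradeoffs Under Power-Law Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdallah et al. showed that an attacker who forges the time windows of energy demands can turn delay tolerance against the grid. The attack goes unnoticed because each consumer checks only that its demand was met on time. We ask how much a stricter check can achieve if it may depend only on the consumer's own demand. Let the cost of load $E$ in a slot be $E^b$, with $b>1$. For total-energy demands, a simple power cap lets an honest offline operator come within a factor $1+\epsilon$ of the optimal cost. It also confines every stealthy attack to a factor $(1+o(1))\,b^b(2(b-1)/\epsilon)^{b-1}$ as $\epsilon\to0$, however long the windows are. For quadratic cost this factor is about $8/\epsilon$. No such check, even a randomized one, improves the leading constant by more than a factor $\mathrm e/2$, and no check that treats all slots of a window alike improves it at all. For constant-power demands, deterministic checks leave the damage unbounded, while random menus of slots make it polynomial in $1/\epsilon$.

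## I. Introduction

Demand response lowers the cost of electricity by letting an operator decide when flexible loads are served. Whoever controls the messages between the consumers and the operator gains the same freedom, and can use it to create peaks.

Abdallah, Zheng, Shroff, El Gamal and El-Fouly [1] quantified this threat. Their attacker may shorten or split the windows of the demands, provided that every consumer is still served within its true window. The damage grows without bound with the window lengths. For example, $l$ unit demands sharing a window of $l$ slots can be made to cost $l^{b-1}$ times the optimum. The remedies suggested in [1] are addressed to the operator.

However, only the consumer knows its true demand and observes the service it receives. In [1], it accepts any timely service. This leads to our question: *can each consumer, knowing only its own demand, restrict the service it accepts so that the operator loses almost nothing while the attacker's gain stays bounded? If so, what is the best tradeoff?*

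We call such a restriction a *local rule*. Its *overhead* and its *vulnerability* are the worst-case ratios to the optimum of the cheapest and of the most expensive accepted schedule. For the cost $E^b$ with $b>1$, our contributions are the following.

- **A power cap suffices for total-energy demands.** Let each consumer refuse more than $\lambda$ times its average power. The overhead is then at most $(\lambda/(\lambda-1))^{b-1}$. We determine the vulnerability exactly, and it is at most $b^b(2\lambda)^{b-1}$. Any online scheduler can be adapted to the cap, with a loss that vanishes as $\lambda$ grows.
- **The cap is nearly optimal.** As $\epsilon\to0$, the least vulnerability of a local rule with overhead $1+\epsilon$ lies between $2/\mathrm e-o(1)$ and $1+o(1)$ times
$$b^b\left(\frac{2(b-1)}{\epsilon}\right)^{b-1}.$$
Among rules that treat all slots of a window alike, this expression is asymptotically exact.
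- **Constant-power demands require randomization.** The same lower bound applies to them, and every deterministic local rule has infinite vulnerability. Random menus attain overhead $1+\epsilon$ and vulnerability $\epsilon^{-O(1)}$, both in expectation.

Section II discusses related work and Section III defines the problem. Sections IV and V treat the two demand models. Section VI draws practical consequences, and Section VII concludes.

## II. Related Work

The attack model was introduced in [1], [2], on top of the scheduling framework of [3]. For total-energy demands and $b\ge2$, Theorem 4 of [1] bounds the ratio of the attacked cost to the optimum by $2^{b-1}b^b(l_{max}+1)^b$, where $l_{max}$ is the longest window. Monitoring by the utility is studied as a defense in [4].

The operator's problem is the speed scaling problem of [5]. The Average Rate heuristic (AVR) serves each demand uniformly over its window, and costs at most $2^{b-1}b^b$ times the optimum [5], [6]. It is the local rule that leaves no freedom to anyone.

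The closest results concern speed scaling with untrusted predictions. For windows of equal length, Bamas et al. [7] shorten deadlines and then smooth the schedule, so that it obeys exactly our cap. This gives the equal-length case of our overhead bound, and we borrow their shortening step in Theorem 2. They also give a robust scheduler for general windows. For general windows, Antoniadis et al. [8] obtain the same two expressions as in our first contribution, under correct and arbitrary predictions respectively.

These safeguards for general windows are run by a trusted scheduler that sees the true jobs. The one in [8], for instance, is a water-filling on the aggregate load. A consumer cannot verify it, and an operator fed with forged demands cannot run it. We obtain guarantees that each consumer checks alone, and we prove a converse for all such checks. We know of no earlier converse of this kind.

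Several of our tools are borrowed. Flow conditions and priority arguments for rate-limited jobs appear in machine minimization [9]. Theorem 3 extends the method of Grafakos and Montgomery-Smith [10] for the uncentered maximal function. Its case $\lambda=1$ is their constant in dual form, and we do not claim that case. Lemma 1 is a one-dimensional estimate of Solyanik type [11], and the converse uses integrals from potential theory [12]. Random menus follow the principle that a little flexibility suffices [13], and the use of sampling to find sparse flexible structures [14].

## III. Problem Formulation

### A. Demand Model

We use the two models of [1]. Job $j$ has a window $I_j=\{a_j,\dots,d_j\}$ of $l_j$ slots.

1. In the *total-energy* model, an admissible profile for $j$ is a nonnegative vector supported on $I_j$ with sum $e_j$.
2. In the *constant-power* model, it equals $p_j$ on $s_j$ slots of $I_j$ and vanishes elsewhere.

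A schedule consists of one admissible profile per job. Its load $L$ is their sum, and its cost is $\sum_tC(L_t)$. Unless stated otherwise, $C(E)=E^b$ with $b>1$, so the cost is $\|L\|_b^b$. The least cost of a schedule is $C_{min}$. We write
$$q=\frac b{b-1},\qquad \gamma=\frac1q=1-\frac1b,\qquad x_+=\max(x,0),$$
and $\mu(g)$ for the mean of $g$ under a distribution $\mu$. Constants in $O(\cdot)$ depend only on $b$.

### B. Detection at the Consumers

A *local rule* $K$ gives each job a nonempty compact set $K_j$ of admissible profiles. The consumer raises an alarm if its service lies outside $K_j$. The set may be random, but its law must depend only on the demand of job $j$. Randomness may be shared among consumers, and the realized sets are known to both the operator and the attacker.

A rule is *symmetric* if the law of $K_j$ is invariant under permutations of the slots of $I_j$. Our main example is the *$\lambda$-cap* for total-energy demands. It accepts the profiles that deliver at most $\lambda e_j/l_j$ in every slot.

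### C. Optimization at the Operator and the Attacker

Let $C^K_{min}$ and $C^K_{max}$ be the least and the greatest cost of a schedule that all consumers accept. An optimal offline operator pays $C^K_{min}$ when there is no attack. A full attacker can force any schedule by splitting the jobs into single-slot demands, so $C^K_{max}$ is the cost of the worst stealthy attack. It also bounds all online and limited stealthy attacks. If every admissible profile is accepted, we recover $C_{min}$ and $C_{max}$ of [1].

The overhead and the vulnerability of $K$ are
$$\eta=\sup\frac{\mathbb E\,C^K_{min}}{C_{min}},\qquad V=\sup\frac{\mathbb E\,C^K_{max}}{C_{min}},$$
where the suprema range over all finite sets of demands.

## IV. Total-Energy Demands: Scheduling and Attack Strategies

We first bound the overhead of the cap. We then construct test instances that apply to every local rule, and use them to find the vulnerability of the cap and to prove the converse.

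### A. Scheduling at the Operator

We will use the fact that a minimal family of intervals with a given union covers each slot at most twice.

**Lemma 1.** *Let $F$ be a finite set of slots and $0\le\tau<1$. If $U$ is a finite union of intervals $I$ with $|I\setminus F|\le\tau|I|$, then $|U\setminus F|\le\frac{2\tau}{1-\tau}|F|$.*

*Proof.* Sum the inequality $|I\setminus F|\le\frac\tau{1-\tau}|I\cap F|$ over a minimal subfamily covering $U$. ∎

Next, we cut a schedule with load $f$ into layers. In each slot $t$, stack the amounts given to the jobs along $[0,f_t)$. *Layer $y$* has one *piece* of size one for each slot with $f_t>y$. That piece belongs to the job found at height $y$. There are finitely many distinct layers, and the number of pieces of job $j$, integrated over $y$, is $e_j$.

**Lemma 2.** *Suppose that the pieces of every layer are rescheduled, fractionally and within their jobs' windows, so that the layer has load at most $\kappa$ in each slot. Integrating over $y$ gives a schedule whose load $L$ satisfies*
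$$\sum_tC(L_t)\le\frac1\kappa\sum_tC(\kappa f_t)\tag{1}$$
*for every convex nondecreasing $C$ with $C(0)=0$. If every piece of every job $j$ receives at most $\lambda/l_j$ per slot, the $\lambda$-cap accepts this schedule.*

*Proof.* The layers below a height $h\ge0$ contribute at most $\kappa h$ to each slot. Those above $h$ carry total energy $\sum_t(f_t-h)_+$. Hence $\sum_t(L_t-\kappa h)_+\le\sum_t(f_t-h)_+$. This is (1) for $C(E)=(E-\kappa h)_+$, and every permitted $C$ is a nonnegative mixture of these functions. The last claim follows by integrating over the pieces of $j$. ∎

**Theorem 1.** *Let $\lambda>1$ and $\kappa=\lambda/(\lambda-1)$. For every total-energy schedule with load $f$, the $\lambda$-cap accepts a schedule satisfying (1). In particular, its overhead is at most $\kappa^{b-1}$.*

*Proof.* Fix a layer, and let $I_i$ be the window of piece $i$. Form a flow network with supply one at each piece, capacity $\lambda/|I_i|$ from piece $i$ to each slot of $I_i$, and capacity $\kappa$ at each slot. By max-flow min-cut, the hypothesis of Lemma 2 can be met provided that every set $F$ of slots satisfies
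$$\sum_i(1-\lambda\tau_i)_+\le\kappa|F|,\qquad\text{where }\tau_i=\frac{|I_i\setminus F|}{|I_i|}.$$
The pieces with $\tau_i\le\tau$ originally occupy distinct slots in the union of their windows. By Lemma 1, their number is at most $\frac{1+\tau}{1-\tau}|F|\le(1-\tau)^{-2}|F|$. Therefore
$$\sum_i(1-\lambda\tau_i)_+=\lambda\int_0^{1/\lambda}|\{i:\tau_i\le\tau\}|\,d\tau\le\lambda|F|\int_0^{1/\lambda}\frac{d\tau}{(1-\tau)^2}=\kappa|F|.\qquad∎$$

The layers can also be rescheduled online, when each job is revealed only on arrival.

**Theorem 2.** *Let $\lambda>1$. Any $\rho$-competitive online scheduler for total-energy demands can be converted into one that obeys the $\lambda$-cap and has cost at most $\rho(1-\lambda^{-1/2})^{-2(b-1)}C_{min}$.*

*Proof.* Put $\delta=\lambda^{-1/2}$ and $\kappa=1/(1-\delta)$. Advance each deadline by $\lfloor\delta l_j\rfloor$ slots.

This multiplies the optimum by at most $\kappa^{b-1}$. Indeed, take a layer of an optimal schedule and an interval $F$. The pieces whose shortened windows lie in $F$ occupy distinct slots of $F$ and of the next $\delta|F|/(1-\delta)$ slots. There are thus at most $\kappa|F|$ of them, so Hall's condition holds and Lemma 2 applies.

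Run the given scheduler on the shortened jobs, and cut its output into layers as it is produced. Each layer receives at most one new piece per slot. In every slot, go through the layer's unfinished pieces from newest to oldest. Give each as much as is allowed by its remainder, its cap $\lambda/l_j$, and a total capacity of $\kappa$ for the layer.

Suppose a piece of job $j$ is unfinished after its first $w=\lfloor\delta l_j\rfloor+1$ slots, all of which lie in $I_j$. In each of these slots, either it received $\lambda/l_j$, or it and newer pieces used the whole capacity. These pieces have total size at most $w$, so the second case occurred at most $w/\kappa=(1-\delta)w$ times. The piece therefore received at least $\delta w\lambda/l_j\ge1$, a contradiction. Lemma 2 now contributes a second factor $\kappa^{b-1}$. ∎

### B. Test Instances for an Arbitrary Rule

This subsection applies to both demand models. A *unit demand* has $e_j=1$, or $s_j=p_j=1$. Orient its window from the left or from the right, and give the $i$th of its $l$ slots the coordinate $u=(i-\frac12)/l$. A profile is then a probability distribution $\mu$ on $[0,1]$.

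A rule may treat different windows differently, so we average over windows. Let $H_N=\sum_{l\le N}1/l$. Under $\mathbb E_N$, draw independently $a$ uniform in $\{1,\dots,N^2\}$, a length $l\le N$ with probability $1/(lH_N)$, and a uniform orientation. Then draw the set $K_j$ of a unit demand with window $\{a+1,\dots,a+l\}$. For continuous $h$ on $[0,1]$, define
$$\underline M(h)=\limsup_{N\to\infty}\mathbb E_N\min_{\mu\in K_j}\mu(h),\qquad\overline M(h)=\limsup_{N\to\infty}\mathbb E_N\max_{\mu\in K_j}\mu(h).$$

**Lemma 3.** *Let $0<w\le1$, and let $\nu$ be a probability measure supported in $[0,1-w]$ or in $[w,1]$. Let $h$ be continuous, with*
$$h(u)\le w^\gamma\int|u-\theta|^{-\gamma}\,d\nu(\theta)\qquad(0\le u\le1).$$
*Then $\overline M(h)\le V^{1/b}$. If $\nu$ is a point mass, then also $\underline M(h)\le\eta^{1/b}$.*

*Proof.* Since the orientation is uniform, we may assume that $\nu$ is supported in $[0,1-w]$. Identify slot $t$ with the real interval $(t-1,t]$.

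*The instance.* Fix $\theta\in[0,1-w]$, an integer $z>N$, and a large $Q$. For each $l\le N$, create $\lceil Ql^{-1/b}\rceil$ unit demands with window
$$(z-\lfloor\theta l\rfloor,\ z-\lfloor\theta l\rfloor+l],$$
oriented from the left. Create equally many with the mirror image of this window about $z$, oriented from the right.

The first group can be served at constant rate on $(z+w(l-1),z+wl]$, and the second on the mirror image. All these intervals are disjoint, and averaging the load within slots cannot increase the cost. Thus, as $Q\to\infty$,
$$C_{min}\le(1+o(1))\,2H_Nw^{1-b}Q^b.\tag{2}$$
In the constant-power model, rounding each group to whole demands changes each load by at most $2N$, so (2) still holds.

*The cost of any schedule.* Let $g$ equal $i^{-\gamma}$ on the $i$th slot on either side of $z$, for $i\le N$, and vanish elsewhere. Then $\|g\|_q=(2H_N)^\gamma$. At coordinate $u$ of a window of length $l$ we have $i\le l|u-\theta|+2$. Hence $g\ge l^{-\gamma}\chi_{l,\theta}(u)$ there, where
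$$\chi_{l,\theta}(u)=(|u-\theta|+2/l)^{-\gamma}.$$
By Hölder's inequality, profiles $\mu_j$ with load $L$ satisfy
$$(2H_N)^\gamma\|L\|_b\ge\sum_jl_j^{-\gamma}\mu_j(\chi_{l_j,\theta}).\tag{3}$$
Let the attacker maximize each term over $K_j$. By Jensen's inequality, $\mathbb E\|L\|_b\le(VC_{min})^{1/b}$. Using (2) and letting $Q\to\infty$, we obtain
$$V^{1/b}\ge\frac{w^\gamma}{2H_N}\sum_{l\le N}\ \sum_{\text{orientations}}\frac1l\,\mathbb E\max_{\mu\in K_j}\mu(\chi_{l,\theta}).\tag{4}$$
Applying (3) to the cheapest accepted schedule gives (4) with $\eta$ and $\min$ in place of $V$ and $\max$.

*Averaging.* Average (4) over $z\in\{N+1,\dots,N+N^2\}$. The position of each window is then within total variation $1/N$ of its law under $\mathbb E_N$. Since $\chi_{l,\theta}\le N^\gamma$,
$$V^{1/b}\ge w^\gamma\,\mathbb E_N\max_{\mu\in K_j}\mu(\chi_{l,\theta})-N^{\gamma-1}.$$
Integrate over $\nu$ and move the integral inside the maximum, which can only lower the right side.

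The continuous functions $w^\gamma\int\chi_{l,\theta}\,d\nu(\theta)$ increase with $l$ to a limit that is at least $h$. By Dini's theorem, applied to their minimum with $h$, they are at least $h-o(1)$ uniformly. Bounded values of $l$ have vanishing probability under $\mathbb E_N$, so the first claim follows. For a point mass no integration is needed, and the same argument works with $\min$. ∎

### C. Full Attacks Against the Cap

**Theorem 3.** *For total-energy demands and $\lambda\ge1$, the vulnerability of the $\lambda$-cap is exactly*
$$V_\lambda=b^b\max_{0\le v\le1}\,(\lambda-v)^{b-1}\left(v^{1/b}+(1-v)^{1/b}\right)^b\ \le\ b^b(2\lambda)^{b-1}.$$

*Proof.* Let $v$ attain the maximum, and put $D=v^{1/b}+(1-v)^{1/b}$. Concavity gives $D^b\le2^{b-1}$, which proves the stated inequality. By symmetry of $D$ we have $v\le\frac12$, and the derivatives at $0$ and $\frac12$ show that $0<v<\frac12$. With $\Delta=v^{-\gamma}-(1-v)^{-\gamma}>0$, stationarity reads
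$$\lambda-v=(b-1)D/\Delta.\tag{5}$$

*Lower bound.* Apply Lemma 3 to the point mass at $\theta=v/\lambda$, with $w=1-\theta$ and $h=\min(R,w^\gamma|u-\theta|^{-\gamma})$. The cap accepts the uniform profile on the first $\lceil l/\lambda\rceil$ slots. Letting $R\to\infty$ gives
$$V^{1/b}\ge w^\gamma\lambda\int_0^{1/\lambda}|u-\theta|^{-\gamma}\,du=bD(\lambda-v)^\gamma=V_\lambda^{1/b}.$$

*Upper bound.* Let accepted profiles $e_j\mu_j$ have load $L$, and let $f$ be the load of an optimal schedule. For a finitely supported $g\ge0$, put $G_t=\max\{\mu_j(g):t\in I_j\}$, with $\max\emptyset=0$. The optimal schedule serves $j$ only in slots where $G_t\ge\mu_j(g)$, so
$$\langle g,L\rangle=\sum_je_j\mu_j(g)\le\langle G,f\rangle\le\|G\|_q\|f\|_b.\tag{6}$$

To bound $\|G\|_q$, fix $x,r>0$ and set $y_t=((\lambda+x)g_t/r-x)_+$. If $\mu_j(g)>r$, then $\mu_j(y)\ge\lambda$. Since $\mu_j\le\lambda/l_j$, this implies $\sum_{t\in I_j}(y_t-1)\ge0$.

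The windows of these jobs have union $U=\{G>r\}$. A minimal subcover covers each $t\in U$ exactly $n_t\in\{1,2\}$ times. Summing over this subcover,
$$|U|\le\sum_{t\in U}\big(1+n_t(y_t-1)\big)\le\sum_t\big(y_t+(y_t-1)_+\big).$$
Multiply by $qr^{q-1}$ and integrate, using $\int_0^\infty qr^{q-1}(a/r-x)_+\,dr=(b-1)a^qx^{1-q}$. This yields
$$\|G\|_q^q\le(b-1)(\lambda+x)^q\big(x^{1-q}+(1+x)^{1-q}\big)\|g\|_q^q.\tag{7}$$

Choose $x=(1-v)^{-\gamma}/\Delta$. Then $1+x=v^{-\gamma}/\Delta$ and $x+v=D/\Delta$. Together with (5), these identities give
$$\lambda+x=bD/\Delta,\qquad x^{1-q}+(1+x)^{1-q}=\Delta^{q-1}D.$$
The constant in (7) is therefore $(bD)^q(\lambda-v)=V_\lambda^{q/b}$. Taking $g=L^{b-1}$ in (6) completes the proof. ∎

The cap with $\lambda=l_{max}$ accepts everything. Hence $C_{max}\le b^b(2l_{max})^{b-1}C_{min}$, which improves Theorem 4 of [1] by a factor of at least $l_{max}$.

### D. The Tradeoff

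We now prove the main result. A rule with small overhead must let demands be served close to the ends of their windows. The attacker then aligns the ends of windows of all lengths. Define
$$c_b=\frac1{\sqrt\pi}\,\Gamma\!\left(\frac1{2b}\right)\Gamma\!\left(\frac32-\frac1{2b}\right).$$

**Theorem 4.** *Let $\epsilon>0$ and $A=2(b-1)/\epsilon$.*

*(a) For total-energy demands, the cap with $\lambda=A/2+b$ has $\eta\le1+\epsilon$ and $V\le b^b(A+2b)^{b-1}$.*

*(b) In either demand model, every local rule with $\eta\le1+\epsilon$ has*
$$V\ge c_b^b\,(A-2q-2)_+^{b-1},\qquad\text{and}\qquad c_b^b\ge\frac2{\mathrm e}\,b^b.$$

*(c) If that rule is symmetric, then $V\ge b^b(A-2q-2)_+^{b-1}$.*

*Proof.* Part (a) follows from Theorems 1 and 3, because
$$\left(1+\frac1{\lambda-1}\right)^{b-1}\le\exp\left(\frac\epsilon{1+\epsilon}\right)\le1+\epsilon.$$
For (b) and (c), we may assume $A>2q+2$. Set
$$\delta=\frac1{A-q-1}<\frac12,\qquad\zeta=(q+1)\delta<1,\qquad\phi(u)=\min(u,\zeta).$$

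*Step 1: what small overhead forces.* Let $\theta=w=(1+\zeta)/2=A\delta/2$. On $[0,1]$ we have $|u-\theta|\le\theta-\phi(u)$, and therefore
$$w^\gamma|u-\theta|^{-\gamma}\ge1+\gamma\phi(u)/\theta.$$
Lemma 3 gives $1+\gamma\underline M(\phi)/\theta\le(1+\epsilon)^{1/b}\le1+\epsilon/b$, that is, $\underline M(\phi)\le\delta$. Consequently,
$$\overline M(\psi)\ge1,\qquad\text{where }\ \psi(u)=1+\gamma-\frac{\gamma\phi(u)}\delta=\left(1+\gamma-\frac{\gamma u}\delta\right)_+.\tag{8}$$

*Step 2: arbitrary rules.* Let $\omega$ be the probability density on $(-1,1)$ proportional to $(1-y^2)^{(\gamma-1)/2}$. We use the classical identities [12]
$$\int_{-1}^1\frac{\omega(y)\,dy}{|x-y|^\gamma}=c_b,\qquad\int_{-1}^1\frac{y\,\omega(y)\,dy}{|x-y|^\gamma}=\gamma c_bx\qquad(|x|\le1).$$
Thus the potential
$$P(x)=\int_{-1}^1|x-y|^{-\gamma}(1-y)\,\omega(y)\,dy$$
equals $c_b(1-\gamma x)$ on $[-1,1]$. It is convex on $[1,\infty)$, and its right derivative at $1$ is $-\gamma c_b$ by the first identity. Hence $P(x)\ge c_b(1-\gamma x)_+$ for all $x\ge-1$.

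Let $\nu$ be the law of $\delta(1+y)$, where $y$ has density $(1-y)\omega(y)$. It is supported in $[0,2\delta]$, and
$$\int|u-\theta|^{-\gamma}\,d\nu(\theta)=\delta^{-\gamma}P(u/\delta-1)\ge c_b\delta^{-\gamma}\psi(u).$$
Lemma 3 with $w=1-2\delta$, together with (8), gives
$$V^{1/b}\ge c_b(1/\delta-2)^\gamma\ge c_b(A-2q-2)^\gamma.$$

To compare the constants, put $x=1/b$. Then $c_b/b=\Gamma(1+\frac x2)\Gamma(\frac32-\frac x2)/\Gamma(\frac32)$. Its logarithm is convex in $x$, vanishes at $0$, and has slope $\ln2-1$ there. So $(c_b/b)^b\ge2/\mathrm e$, which proves (b).

*Step 3: symmetric rules.* Now take $\theta=\zeta/2$ and $w=1-\theta$, and put
$$h(u)=w^\gamma|u-\theta|^{-\gamma},\qquad h_R=\min(R,h),\qquad\tilde\psi=b(w/\delta)^\gamma\psi.$$
For $0<t\le\zeta$, the largest average of $h$ over a set of measure $t$ is $b(2w/t)^\gamma$. For $\tilde\psi$, the largest such average is
$$b(w/\delta)^\gamma\left(1+\gamma-\frac{\gamma t}{2\delta}\right)\le b(2w/t)^\gamma,$$
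because $x^{-\gamma}\ge1+\gamma-\gamma x$. The comparison extends to $t>\zeta$, since $\tilde\psi$ vanishes beyond $\zeta$.

Fix $\xi>0$. By Dini's theorem, the comparison holds for all $t$ with $h_R+\xi$ in place of $h$, once $R$ is large. By uniform continuity, on all sufficiently long windows the vector of values of $h_R+2\xi$ then weakly majorizes that of $\tilde\psi$. So $\tilde\psi$ is bounded above by a convex combination of permutations of $h_R+2\xi$ [15].

By symmetry of the rule and Lemma 3,
$$\overline M(\tilde\psi)\le\overline M(h_R)+2\xi\le V^{1/b}+2\xi.$$
Letting $\xi\to0$ and using (8), we get
$$V^{1/b}\ge b(w/\delta)^\gamma=b\left(A-\tfrac32(q+1)\right)^\gamma,$$
which implies (c). ∎

## V. Constant-Power Demands: Scheduling and Attack Strategies

A constant-power job cannot be throttled. Moreover, under a deterministic rule, $l$ identical unit demands with a window of $l$ slots all accept a common slot. Hence $V\ge l^{b-1}$ for every $l$. We show that randomization removes this obstacle.

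### A. Random Menus

Let $1/\delta\ge2$ be an integer, and put $\Lambda=\lceil\delta^{-2b-2}\rceil$ and $k=\Lambda^3$. A job with $k^3s_j>l_j$ is *tight*, and its menu is its whole window. Every other job independently makes $ks_j$ uniform *draws* from $I_j$, with replacement. It also picks an independent uniform *reserve* set of $s_j$ slots of $I_j$. Its menu consists of the draws and the reserve. A consumer accepts any admissible profile supported on its menu.

For independent nonnegative variables $X_i$, we use the moment inequalities [16], [17]
$$\mathbb E\Big(\sum X_i\Big)^b=O\Big(\Big(\sum\mathbb EX_i\Big)^b+\sum\mathbb EX_i^b\Big),\tag{9}$$
$$\mathbb E\Big|\sum(X_i-\mathbb EX_i)\Big|^b=O\Big(\sum\mathbb EX_i^b+\Big(\sum\mathbb EX_i^2\Big)^{b/2}\Big).\tag{10}$$
The last term of (10) may be omitted when $b\le2$.

**Lemma 4.** *Suppose that serving each job $j$ in some $m_j$ slots of its window produces load $h$. Let the jobs independently occupy random subsets of their windows, with job $j$ using each slot with probability at most $\alpha m_j/l_j$, where $\alpha\ge1$. The resulting load $Y$ satisfies $\mathbb E\|Y\|_b^b=O(\alpha^b)\|h\|_b^b$.*

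*Proof.* The mean of $Y$ is at most $\alpha$ times the AVR load for the energies $m_jp_j$. By Theorem 3 with $\lambda=1$, its cost is $O(\alpha^b)\|h\|_b^b$. Apply (9) in each slot. The remaining terms sum to at most $\alpha\sum_jm_jp_j^b\le\alpha\|h\|_b^b$. ∎

The next lemma lets jobs of equal power exchange slots while avoiding all other busy slots.

**Lemma 5.** *Let $S\subseteq H$ be finite sets of slots. Each $i\in S$ has a window $I_i\ni i$, from which it independently makes $k$ uniform draws. Then all but an expected $O(|H|/\Lambda)$ elements of $S$ can be assigned to distinct slots outside $H\setminus S$, each among its own draws.*

*Proof.* First take a maximum fractional matching $\mu_i(t)$ of $S$ into the slots outside $H\setminus S$, with $\mu_i$ supported on $I_i$ and $\mu_i(t)\le\Lambda/|I_i|$. By max-flow min-cut, its value falls short of $|S|$ by
$$\sum_i\left(1-\Lambda\frac{|I_i\setminus F'|}{|I_i|}\right)_+-|F|$$
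for some set $F$ of slots, where $F'=F\cup(H\setminus S)$. The shortfall is nonnegative, so $|F|\le|S|$ and $|F'|\le|H|$.

Let $U$ be the union of the windows that contribute a positive term. Every contributing $i$ lies in $F$ or in $U\setminus F'$. By Lemma 1, the shortfall is at most $|U\setminus F'|\le2|H|/(\Lambda-1)$.

Now let each draw of $i$ that lands on $t$ add weight $|I_i|\mu_i(t)/k\le\Lambda^{-2}$ to the edge $(i,t)$. The expected weight of this edge is $\mu_i(t)$. The total weight $X$ at any vertex, on either side, has some mean $m\le1$ and variance at most $m\Lambda^{-2}$. Hence
$$\mathbb E(X-1)_+\le m/\Lambda.$$
For $m\ge\frac12$ this follows from $\mathbb E(X-m)_+\le\frac12\sqrt{\operatorname{Var}X}$, and for $m<\frac12$ from $(X-1)_+\le(X-m)^2$.

Deleting the excess at all vertices thus loses at most $2|S|/\Lambda$ in expectation. It leaves a fractional matching on the drawn edges, and a bipartite graph has an integral matching at least as large. ∎

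### B. Performance Bounds

**Theorem 5.** *For constant-power demands and $0<\epsilon\le\frac12$, a suitable choice of $\delta$ gives random menus with $\eta\le1+\epsilon$ and $V\le\epsilon^{-O(1)}$.*

*Proof.* A slot of $I_j$ is on the menu of job $j$ with probability at most $k^3s_j/l_j$. No accepted schedule exceeds the load obtained by running every job on its entire menu. Lemma 4 therefore gives $V=O(k^{3b})$.

To bound $\eta$, we modify an optimal schedule. Normalize its load $f$ so that $\|f\|_b=1$. In this proof, a *piece* $i$ is one slot $t_i$ of service of one job, with power $p_i$ and window $I_i$. Its *weight* is $p_if_{t_i}^{b-1}$, so the weights sum to one.

Pieces of tight jobs stay in place. Every other piece is allotted $k$ of its job's draws. It is *small* if $p_i\le\delta f_{t_i}$, and *large* otherwise. We move these pieces to their own draws, except for some *lost* pieces, which will use the reserves.

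*Step 1: small pieces.* Regard each small piece as a total-energy job with window $I_i$, and pin all other pieces to their slots. Theorem 1 gives distributions $\mu_i\le\Lambda/|I_i|$ for the small pieces such that the total load $\bar L$ has cost at most $1+O(\delta)$.

Each small piece scans its draws and keeps draw $t$ with probability $|I_i|\mu_i(t)/\Lambda$. It moves to the first draw kept. With probability $(1-1/\Lambda)^k\le\delta$ no draw is kept. In that case, mark the piece as lost and place it temporarily at a fresh sample from $\mu_i$. The positions are independent with laws $\mu_i$, so the resulting load $L^{(1)}$ has mean $\bar L$.

Put $u_t=\sum_ip_i^b\mu_i(t)$, summed over the small pieces. Then $\sum_tu_t\le\delta^{b-1}$. For $b>2$, Hölder's inequality gives
$$\sum_ip_i^2\mu_i(t)\le u_t^{1/(b-1)}\bar L_t^{(b-2)/(b-1)}.$$
Applying (10) in each slot, and Hölder's inequality across slots, we obtain for every $b>1$
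$$\mathbb E\|L^{(1)}-\bar L\|_b^b=O(\delta^{b-1}+\delta^{b/2}).\tag{11}$$

*Step 2: large pieces.* For the analysis, round their powers up to integer powers of $1+\delta$. This gives a load $L^{(2)}\le(1+\delta)L^{(1)}$. A slot holds fewer than $1/\delta$ large pieces. So the large pieces of each rounded power split into at most $1/\delta$ groups, each occupying distinct slots.

Process the groups one at a time. For a group of power $p$, let $S$ be its set of slots, and let $H\supseteq S$ be the set of slots whose current load exceeds $\delta p$. The group's draws are independent of everything done so far. Move its pieces as in Lemma 5, and remove the unmatched ones as lost.

Each piece placed outside $H$ raises the cost by at most $(1+\delta)^bp^b$. At least as many slots of $S$ are vacated, and each lowers the cost by at least $p^b$. Since $\sum_ip_i^b\le1$ before rounding, the load $L^{(3)}$ after the last group satisfies
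$$\|L^{(3)}\|_b^b\le\|L^{(2)}\|_b^b+O(\delta).\tag{12}$$

Every intermediate load is at most $L^{(2)}+L^{(3)}$. Summing a geometric series in each slot therefore gives
$$\sum_{\text{groups}}p^b|H|=O(\delta^{-b-2})\,\|L^{(2)}+L^{(3)}\|_b^b,$$
whose expectation is $O(\delta^{-b-2})$. A large piece has weight at most $\delta^{1-b}p_i^b$. By Lemma 5, the lost large pieces thus have expected weight $O(\delta^{-2b-1}/\Lambda)=O(\delta)$.

*Step 3: reserves.* Also mark a piece as lost if one of its draws coincides with a draw of another piece of the same job. This has probability at most $k^2s_j/l_j\le1/k\le\delta$. Remove all lost pieces. The remaining pieces of each job now occupy distinct slots of its menu.

Let $h$ be the load of the lost pieces in the original schedule. Then $\|h\|_b^b\le\sum_th_tf_t^{b-1}$, which is their total weight. Hence $\mathbb E\|h\|_b^b=O(\delta)$.

If job $j$ lost $m_j$ pieces, at least $m_j$ of its reserve slots are not yet used by it. Choose $m_j$ of those uniformly. The reserves have played no role so far, so each slot of $I_j$ unused by $j$ is chosen with conditional probability
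$$\frac{m_j}{l_j-s_j+m_j}\le\frac{2m_j}{l_j}.$$
By Lemma 4, the added load $Y$ has $\mathbb E\|Y\|_b^b=O(\delta)$.

The final schedule is accepted, and its load is at most $L^{(3)}+Y$. By (11), (12) and Minkowski's inequality, its expected cost is at most $1+O(\delta^c)$, where $c=\min(\gamma,1/b)$. Taking $\delta$ to be a sufficiently small multiple of $\epsilon^{1/c}$ proves both bounds. ∎

The overhead bound concerns the best accepted schedule. We make no claim about the time needed to find it, since the operator's problem is strongly NP-hard even without menus [1].

## VI. Observations and Suggestions

**Limit the power and keep the delay tolerance.** For total-energy demands, long windows are dangerous because they can be compressed into a few slots. With quadratic cost, the cap $\lambda=5$ gives overhead at most $1.25$ and vulnerability below $36.5$. The cap $\lambda=11$ gives $1.1$ and $84.2$. These worst-case bounds hold for windows of any length.

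**No secrets are needed.** The vulnerability bounds cover every accepted schedule. They remain valid if the attacker knows all demands and menus, and even if it controls the operator.

**Local checks have a limit.** For quadratic cost and total-energy demands, the least vulnerability at overhead $1+\epsilon$ lies between $(6.87-o(1))/\epsilon$ and $(8+o(1))/\epsilon$. A worst-case guarantee below this range needs more than each consumer's knowledge of its own demand, such as authenticated information about the aggregate load.

## VII. Conclusion

Under power-law costs, the unbounded damage found in [1] can be removed at an arbitrarily small loss of efficiency by checks that each consumer performs alone. For total-energy demands, a power cap is asymptotically optimal among symmetric rules, and asymptotically within a factor $\mathrm e/2$ of optimal among all local rules. Three questions remain open: the exact constant for rules that are not symmetric, the right exponent of $1/\epsilon$ for constant-power demands, and whether the online loss in Theorem 2 can be reduced to $1+O(1/\lambda)$.

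## References

[1] Y. Abdallah, Z. Zheng, N. B. Shroff, H. El Gamal, and T. M. El-Fouly, "The impact of stealthy attacks on smart grid performance: Tradeoffs and implications," arXiv:1502.06004, 2015.

[2] Y. Abdallah, Z. Zheng, N. B. Shroff, and H. El Gamal, "On the efficiency-vs-security tradeoff in the smart grid," in *Proc. IEEE CDC*, 2012.

[3] I. Koutsopoulos and L. Tassiulas, "Control and optimization meet the smart power grid: Scheduling of power demands for optimal energy management," arXiv:1008.3614, 2010.

[4] M. Pilz et al., "Security attacks on smart grid scheduling and their defences: A game-theoretic approach," arXiv:1810.07670, 2018.

[5] F. Yao, A. Demers, and S. Shenker, "A scheduling model for reduced CPU energy," in *Proc. IEEE FOCS*, 1995.

[6] N. Bansal, D. P. Bunde, H.-L. Chan, and K. Pruhs, "Average rate speed scaling," in *Proc. LATIN*, 2008.

[7] É. Bamas, A. Maggiori, L. Rohwedder, and O. Svensson, "Learning augmented energy minimization via speed scaling," arXiv:2010.11629, 2020.

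[8] A. Antoniadis, P. Jabbarzade Ganje, and G. Shahkarami, "A novel prediction setup for online speed-scaling," arXiv:2112.03082, 2021.

[9] L. Chen, N. Megow, and K. Schewior, "An $O(\log m)$-competitive algorithm for online machine minimization," *SIAM J. Comput.*, vol. 47, 2018.

[10] L. Grafakos and S. Montgomery-Smith, "Best constants for uncentred maximal functions," *Bull. London Math. Soc.*, vol. 29, 1997.

[11] A. A. Solyanik, "On halo functions for differentiation bases," *Mat. Zametki*, vol. 54, 1993.

[12] G. Pólya and G. Szegő, "Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen," *J. Reine Angew. Math.*, vol. 165, 1931.

[13] W. C. Jordan and S. C. Graves, "Principles on the benefits of manufacturing process flexibility," *Management Science*, vol. 41, 1995.

[14] M. C. Chou, G. A. Chua, C.-P. Teo, and H. Zheng, "Design for process flexibility: Efficiency of the long chain and sparse structure," *Operations Research*, vol. 58, 2010.

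[15] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[16] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, 1970.

[17] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.
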